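\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\kl}[2]{\mathrm{KL}(#1\|#2)}

\title{Critical Exponents Govern the Kullback--Leibler Divergence\\ along High-Dimensional Wasserstein--Fisher--Rao Gradient Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

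\begin{abstract}
Consider a target measure $\pi\propto e^{-V_*}$ on $\R^d$. In fixed dimension, the Kullback--Leibler (KL) divergence eventually decays like $e^{-2t}$ along its Fisher--Rao gradient flow, whatever the potential. This universal rate is the main argument for sampling with the Wasserstein--Fisher--Rao (WFR) flow. We study what becomes of it in high dimension. For ferromagnetic targets with local interactions, which may be multimodal, we bound each coordinate of the relative score of the WFR flow by $e^{-t}$ times the linear response of the Langevin diffusion. For monotone initializations we prove a matching lower bound. The constants depend on neither time nor dimension. It follows that at a critical point the KL divergence per coordinate decays at rate $1+1/\delta$, where $\delta$ is the magnetization exponent of the target. For a Gaussian mixture with critical planar Ising weights, the divergence is of exact order $d\,e^{-16t/15}$ up to the mixing time $\frac{15}{16}\log d$. Every rate in $(1,2)$ occurs. In contrast, the relative Fisher information per coordinate decays at rate at least $2$, for local interactions of any sign. The proofs use stochastic control and the four functions theorem.
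\end{abstract}

\section{Introduction}
Many methods for sampling from a density
\[
\pi(x)\propto e^{-V_*(x)},\qquad x\in\R^d,
\]
approximate a gradient flow of $\kl{\cdot}{\pi}$. The Wasserstein (W) geometry gives the Langevin diffusion \citep{jko}, which is slow when $\pi$ has several modes or is close to a phase transition. The Fisher--Rao (FR) geometry gives birth--death dynamics, which moves mass between modes without crossing the barriers. Birth--death samplers are built on the combination of the two, the Wasserstein--Fisher--Rao (WFR) flow.

The attraction of birth--death is a rate of convergence that does not involve $V_*$. Assuming $\rho_0\ge e^{-R}\pi$ and the warm start $\kl{\rho_0}{\pi}\le1$, \citet{lln} proved decay like $e^{-(2-3\eta)(t-t_*)}$ after a time $t_*=\log(R/\eta^3)$; see also \citet{lsw}. \citet{dep} identified the FR flow with simulated annealing and expanded the divergence in cumulants:
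\begin{equation}\label{eq:dep}
\kl{\rho_t^{\mathrm{FR}}}{\pi}=\frac{\kappa_2}{2}e^{-2t}+O(e^{-3t}),\qquad \kappa_2=\Var_\pi\Big(\log\frac{\rho_0}{\pi}\Big).
\end{equation}
They asked how this expansion bears on the WFR flow, and their experiments suggested that the W and FR rates add. \citet{cp} proved an additive bound for the symmetrized KL divergence of a class of strongly log-concave targets, and left multimodal targets open.

In high dimension, the results with exponent near $2$ describe only the end of the trajectory. The initial divergence is typically of order $d$, so there is no warm start, and the remainder in \eqref{eq:dep} depends on $d$. The potential-independent bounds that apply from the beginning have exponent $1$ \citep{chen,carrillo}. For instance, the symmetrized KL divergence contracts by $e^{-t}$.

This leaves open the rate at which the divergence falls from order $d$ to order one. Is it $1$ or $2$? Is it independent of the potential at all? For the WFR flow there is no formula from which to read off the answer.

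\subsection{Main contributions}
We answer these questions for ferromagnetic targets with local interactions. Let $\rho_t$ be the WFR flow, let $P_t$ be the Langevin semigroup, and let $M(x)=\sum_i x_i$. Our main estimate (Theorem~\ref{thm:score}) is
\begin{equation}\label{eq:intro1}
\partial_i\log\frac{\rho_t}{\pi}(x)\asymp e^{-t}\,\partial_iP_tM(x)\qquad\text{for all }t,\ x,\ i,
\end{equation}
with constants independent of $d$. The upper bound holds for all smooth initializations with bounded relative score, and the lower bound holds for monotone ones. Thus the nonlinear flow factors into its FR and W parts at all times. No convexity, functional inequality or warm start is assumed.

From \eqref{eq:intro1} we deduce a two-sided comparison between the WFR flow and simulated annealing (Theorem~\ref{thm:anneal}). It shows that the high-dimensional rate depends on the potential, through an equilibrium critical exponent. For a Gaussian mixture whose weights are the critical planar Ising model, started from a shifted Gaussian, we obtain
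\begin{equation}\label{eq:intro2}
\kl{\rho_t}{\pi}\asymp\min\big\{d\,e^{-16t/15},\ d^{15/8}e^{-2t}\big\},\qquad 0\le t\le c\,d^{7/8}.
\end{equation}
The exponent $2$ appears only once the divergence is of order one. On lattices of dimension at least four, the exponent $16/15$ becomes $4/3$. Every exponent in $(1,2)$ occurs, so the known dimension-free exponent $1$ cannot be improved (Theorem~\ref{thm:ising}).

The universal rate does survive for a weaker measure of error. For local interactions of any sign, we show that the relative Fisher information is at most $d\,e^{-2t}$ times a polynomial in $t$.

For the pure FR flow started from a linear tilt of $\pi$, the exponent $16/15$ can be read off from the annealing formula and the work of \citet{cgn}. Our contribution is to treat the WFR flow and general initializations. The equilibrium Ising exponents are inputs from the literature.

\subsubsection*{Notation}
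We write $\langle f\rangle_\rho=\int f\dd\rho$. The Euclidean norm is $|\cdot|$, the $\ell^p$ norms are $\|\cdot\|_p$, the standard basis is $(e_i)$, and $\one=\sum_ie_i$. The coordinatewise maximum and minimum are $x\vee y$ and $x\wedge y$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on the parameters $L,k$ of Section~\ref{sec:main} and may change between lines. We write $a\asymp b$ if $cb\le a\le Cb$.

\section{Background}
\subsection{Definitions}
We use $\kl{\rho}{\pi}=\langle\log(\rho/\pi)\rangle_\rho$ and the R\'enyi divergences $\cR_q(\rho\|\pi)=\frac1{q-1}\log\langle(\rho/\pi)^q\rangle_\pi$, $q>1$. Our targets have Gaussian tails, so
\[
\Psi(f)=\log\langle e^f\rangle_\pi-\langle f\rangle_\pi\ge0
\]
is finite for Lipschitz $f$. If $\rho\propto e^h\pi$ and $\psi(s)=\Psi(sh)$, then
\[
\kl{\pi}{\rho}=\psi(1),\qquad \kl{\rho}{\pi}=\psi'(1)-\psi(1),\qquad \cR_q(\rho\|\pi)=\frac{\psi(q)-q\psi(1)}{q-1}.
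\]
The last two identities are those behind \eqref{eq:dep}. Convexity gives $\psi(s)\ge\psi(1)-(1-s)\psi'(1)$, that is, $s\psi(1)-\psi(s)\le(1-s)\kl{\rho}{\pi}$. Hence
\begin{equation}\label{eq:sandwich}
s\psi(1)-\psi(s)\le\kl{\rho}{\pi}\le\cR_q(\rho\|\pi)\le\frac{\psi(q)}{q-1},\qquad 0<s<1<q.
\end{equation}

\subsection{Gradient flows of the Kullback--Leibler divergence}
\subsubsection{Wasserstein gradient flow}
The Langevin diffusion $\mathrm dX_s=-\nabla V_*(X_s)\dd s+\sqrt2\dd B_s$ has generator $\cL=\Delta-\nabla V_*\cdot\nabla$ and semigroup $P_t$, and is reversible for $\pi$. Put $H=\nabla^2V_*$. Along any continuous path $X$, define the matrices $J_s=J_s[X]$ by
\begin{equation}\label{eq:J}
\dot J_s=-H(X_s)J_s,\qquad J_0=I.
\end{equation}
For the Langevin diffusion, $J_s$ is the derivative of $X_s$ in its starting point $x$. The \emph{linear response} is
\begin{equation}\label{eq:phi}
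\varphi(t,x)=\nabla P_tM(x)=\E_x[J_t^\top\one],\qquad\text{and it solves}\quad\partial_t\varphi=\cL\varphi-H\varphi .
\end{equation}

\subsubsection{Fisher--Rao gradient flow and simulated annealing}
With $h_0=\log(\rho_0/\pi)$, the FR flow is the annealing path $\rho_t^{\mathrm{FR}}\propto\exp(e^{-t}h_0)\,\pi$ \citep[Proposition~1]{dep}. When $\rho_0\propto e^M\pi$, this is the target in a uniform external field of strength $e^{-t}$.

\subsubsection{Wasserstein--Fisher--Rao gradient flow}
The WFR flow solves
\begin{equation}\label{eq:wfr}
\partial_t\rho_t=\nabla\cdot\Big(\rho_t\nabla\log\frac{\rho_t}{\pi}\Big)-\rho_t\Big(\log\frac{\rho_t}{\pi}-\kl{\rho_t}{\pi}\Big).
\end{equation}
We write it in the same form as the annealing path:
\begin{equation}\label{eq:g}
\rho_t\propto\exp(e^{-t}g_t)\,\pi,\qquad \partial_tg_t=\cL g_t+e^{-t}|\nabla g_t|^2,\qquad g_0=h_0 .
\end{equation}
Under our assumptions, \eqref{eq:g} has a unique classical solution whose spatial derivatives of each positive order are bounded on bounded time intervals, and the resulting $\rho_t$ solves \eqref{eq:wfr} (Proposition~\ref{prop:wp} in the appendix). From now on $\rho_t$ denotes this solution.

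\subsection{A control representation}
Fix $t$ and $x$. Given a bounded progressively measurable control $a$, let
\[
\mathrm dX_s=(a_s-\nabla V_*(X_s))\dd s+\sqrt2\dd B_s,\qquad X_0=x.
\]
By It\^o's formula, $g_{t-s}(X_s)$ has drift $a_s\cdot\nabla g_{t-s}-e^{s-t}|\nabla g_{t-s}|^2\le\frac14e^{t-s}|a_s|^2$. Therefore
\begin{equation}\label{eq:control}
g_t(x)\ge\E\Big[g_0(X_t)-\frac14\int_0^te^{t-s}|a_s|^2\dd s\Big],
\end{equation}
with equality for the feedback $a_s=2e^{s-t}\nabla g_{t-s}(X_s)$. We call the corresponding process the \emph{optimal diffusion} and denote its expectation by $\E^*$.

The gradient $w=\nabla g$ solves $\partial_tw=\cL w+2e^{-t}(\nabla g\cdot\nabla)w-Hw$. So $J_s^\top\nabla g_{t-s}(X_s)$ is a martingale along the optimal diffusion, and
\begin{equation}\label{eq:gradrep}
\nabla g_t(x)=\E^*\big[J_t^\top\nabla g_0(X_t)\big].
\end{equation}

\subsection{The four functions theorem}
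We use the continuous form of the inequality of \citet{ad}, as in \citet[Theorem~2.1]{kr}. If nonnegative measurable functions on $\R^d$ satisfy $f_1(x)f_2(y)\le f_3(x\vee y)f_4(x\wedge y)$ for all $x,y$, then
\begin{equation}\label{eq:4f}
\int f_1\int f_2\le\int f_3\int f_4 .
\end{equation}

\section{Main result}\label{sec:main}
Fix $L\ge1$ and $k\ge1$. The coordinates $\{1,\dots,d\}$ carry a metric $\dist$. The functions $U$ and $h_0$ below are smooth, with bounded derivatives of every positive order. Only the bounds stated explicitly enter our constants.
\begin{description}
\item[(A1)] Every ball of radius $r$ contains at most $L(1+r)^k$ coordinates, and
\[
V_*(x)=\frac12|x|^2+\frac12\sum_{i<j,\ \dist(i,j)\le1}\omega_{ij}(x_i-x_j)^2+U(x),\qquad 0\le\omega_{ij}\le L.
\]
The partial derivatives of $U$ of orders one to three are bounded by $L$, and $\partial_{ij}U\equiv0$ if $\dist(i,j)>1$.
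\item[(A2)] $|\partial_ih_0|\le L$ for all $i$.
\item[(A3)] $V_*$ is even. For $i\ne j$ and all $l$, we have $\partial_{ij}V_*\le0$ and $|\partial_{ijl}V_*|\le L|\partial_{ij}V_*|$.
\item[(A4)] $\partial_ih_0\ge1/L$ for all $i$.
\end{description}
Assumption \textbf{(A1)} says that interactions are local, and \textbf{(A3)} says that they are ferromagnetic. Since $L$ is arbitrary, strong interactions, deep double wells and phase transitions are allowed. When $\omega=0$, \textbf{(A2)} covers Gaussian initializations with identity covariance and bounded mean coordinates. Assumption \textbf{(A4)} is used only for lower bounds, and holds for such a Gaussian once its mean is shifted far enough along $\one$.

\begin{theorem}\label{thm:score}
Suppose \textbf{(A1)} and \textbf{(A2)} hold. There are constants $C$ and $C_*\ge L$, depending only on $L$ and $k$, such that the following hold on all of $\R^d$, for all $t\ge0$ and all $i$.
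\begin{enumerate}
\item[(a)] $|\partial_i\log(\rho_t/\pi)|\le C(1+t)^ke^{-t}$. In particular, $\langle|\nabla\log(\rho_t/\pi)|^2\rangle_{\rho_t}\le C^2d\,(1+t)^{2k}e^{-2t}$.
\item[(b)] Under \textbf{(A3)}, $|\partial_i\log(\rho_t/\pi)|\le C_*e^{-t}\,\partial_iP_tM$.
\item[(c)] Under \textbf{(A3)} and \textbf{(A4)}, $\partial_i\log(\rho_t/\pi)\ge C_*^{-1}e^{-t}\,\partial_iP_tM$.
\end{enumerate}
\end{theorem}

To pass to divergences, define the cumulant generating functions
\[
\psi_t(s)=\Psi\Big(s\log\frac{\rho_t}{\pi}\Big),\qquad K_t(z)=\Psi(zP_tM),\qquad K(z)=\Psi(zM).
\]
The first controls all the divergences in \eqref{eq:sandwich}. The last is an equilibrium quantity: it equals $\kl{\pi}{\pi_z}$ on the annealing path $\pi_z\propto e^{zM}\pi$.

\begin{theorem}\label{thm:anneal}
Suppose \textbf{(A1)}--\textbf{(A4)} hold. For all $s,t,z\ge0$,
\begin{gather}
K_t(se^{-t}/C_*)\le\psi_t(s)\le2K_t(C_*se^{-t}),\label{eq:main1}\\
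2K(z/2)-d\,t\,z^2\le K_t(z)\le K(z)\le d\,(Lz+z^2/2).\label{eq:main2}
\end{gather}
Assumption \textbf{(A4)} is needed only for the first inequality in \eqref{eq:main1}.
\end{theorem}

Near a critical point, $K(z)$ is much larger than $dz^2$. The term $d\,t\,z^2$, which bounds what the diffusion can gain, is then negligible.

\begin{corollary}\label{cor:power}
Suppose \textbf{(A1)}--\textbf{(A4)} hold, and let $1<\gamma<2$.
\begin{enumerate}
\item[(a)] Let $\chi\ge1$ and $\Phi(z)=d\min\{z^\gamma,\chi z^2\}$. If $A^{-1}\Phi\le K\le A\Phi$ on $[0,1]$, then
\[
\kl{\rho_t}{\pi}\asymp\kl{\pi}{\rho_t}\asymp\cR_q(\rho_t\|\pi)\asymp\Phi(e^{-t}),\qquad 0\le t\le\chi/(4A),
\]
with constants depending only on $L,k,A,\gamma,q$. The upper bounds hold for all $t$ and without \textbf{(A4)}.
\item[(b)] Take a sequence of such problems with fixed $L,k$ and $d\to\infty$. Suppose $K/d$ converges pointwise to a function $p$ with $p(z)=z^{\gamma+o(1)}$ as $z\downarrow0$. Then both $\liminf_d\frac1d\kl{\rho_t}{\pi}$ and $\limsup_d\frac1d\kl{\rho_t}{\pi}$ are $e^{-\gamma t+o(t)}$ as $t\to\infty$.
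\end{enumerate}
\end{corollary}

\begin{remark}
Theorem~\ref{thm:anneal} also covers fast Langevin dynamics. Suppose $\pi$ satisfies a log-Sobolev inequality with constant $C_{\mathtt{LSI}}$, normalized so that the W flow contracts KL by $e^{-2t/C_{\mathtt{LSI}}}$. Herbst's argument gives $\langle M\rangle_\nu^2\le2C_{\mathtt{LSI}}\,d\,\kl{\nu}{\pi}$ for all $\nu$. Hence
\[
K_t(z)=\sup_\nu\big\{z\langle M\rangle_{\nu P_t}-\kl{\nu}{\pi}\big\}\le\tfrac12C_{\mathtt{LSI}}\,d\,z^2e^{-2t/C_{\mathtt{LSI}}},
\]
and $\kl{\rho_t}{\pi}\le\psi_t(2)\le4C_*^2C_{\mathtt{LSI}}\,d\,e^{-2t-2t/C_{\mathtt{LSI}}}$. For our targets, the decay suggested by \citet{dep} therefore holds as an upper bound from time zero.
\end{remark}

\begin{remark}
If the birth--death term in \eqref{eq:wfr} is multiplied by $\alpha>0$, the proofs apply with $e^{-\alpha t}$ in place of $e^{-t}$ and with constants depending also on $\alpha$. So no fixed ratio of diffusion to birth--death changes the exponent $\gamma$.
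\end{remark}

\subsection{Proof of Theorem~\ref{thm:score}}
Formulas \eqref{eq:phi} and \eqref{eq:gradrep} average the same matrix $J_t$ under two different path laws. The relative entropy of these laws is typically of order $d$, so a direct change of measure loses too much. Instead, we bound the optimal control in $\ell^\infty$ and $\nabla\log\varphi_i$ in $\ell^1$. The product of these bounds is dimension-free and integrable in time.

By \textbf{(A1)}, there is $\Lambda=\Lambda(L,k)\ge1$ with $\sum_j\sup_x|H_{ij}(x)|\le\Lambda$ for all $i$. Summing over shells of unit width gives
\begin{equation}\label{eq:sum}
\sum_j\min\{1,e^{R-\dist(i,j)}\}\le C(1+R)^k,\qquad R\ge0 .
\end{equation}
Put $\|v\|_{(i)}=\sum_je^{\dist(i,j)}|v_j|$. We begin with a form of the standard finite speed of propagation for spin systems \citep{gz}.

\begin{lemma}\label{lem:speed}
Suppose \textbf{(A1)} holds.
\begin{enumerate}
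\item[(a)] If $\dot v_s=-\bar H_sv_s$, where each $\bar H_s$ is an average of values of $H$, then
\[
|v_s|\ge e^{-\Lambda s}|v_0|,\qquad\|v_s\|_1\le e^{\Lambda s}\|v_0\|_1,\qquad\|v_s\|_{(i)}\le e^{3\Lambda s}\|v_0\|_{(i)} .
\]
\item[(b)] Let $X$ be a continuous path and let $\dot\xi_s=\nabla V_*(X_s)-\nabla V_*(X_s+\xi_s)$. If $\|\xi_0\|_{(i)}\le e^{4\Lambda}$, then $\|\xi_s\|_1\le C(1+s)^k$.
\end{enumerate}
\end{lemma}
\begin{proof}
The symmetric matrix $\bar H_s$ has norm at most $\Lambda$ on $\ell^1$ and on $\ell^2$. Its entries vanish beyond distance one, so its norm for $\|\cdot\|_{(i)}$ is at most $e\Lambda\le 3\Lambda$. Gr\"onwall's lemma gives (a).

In (b), $\xi$ solves an equation as in (a), so $|\xi_{s,j}|\le e^{4\Lambda+3\Lambda s-\dist(i,j)}$. Next, write $\nabla V_*(x)=Qx+\nabla U(x)$. Since $Q-I$ is a weighted graph Laplacian, $e^{-sQ}$ has norm at most $e^{-s}$ on $\ell^\infty$. Duhamel's formula gives $\|\xi_s\|_\infty\le e^{4\Lambda}+2L$. Combine the two bounds with \eqref{eq:sum}.
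\end{proof}

The next argument applies the reflection coupling of \citet{lr} to two processes with the same control. \citet{conforti} used this device to obtain gradient bounds for Hamilton--Jacobi equations. Here we also use that reflection does not move the direction of the discrepancy, which therefore stays localized.

\begin{proof}[Proof of Theorem~\ref{thm:score}(a)]
Let $X$ be the optimal diffusion from $x$, with control $a$ and noise $B$. Let $0<u<1$, and let $X'$ start from $x\pm ue_i$ with the same control process $a$ and with a Brownian motion $B'$ for the same filtration. Put $\xi=X'-X$. The control costs cancel in \eqref{eq:control}, so \textbf{(A2)} gives
\begin{equation}\label{eq:diff}
g_t(x)-g_t(x\pm ue_i)\le L\,\E\|\xi_t\|_1 .
\end{equation}
It suffices to choose $B'$ so that $\E\|\xi_t\|_1\le Cu(1+t)^k$, and then let $u\to0$. For $t\le1$, take $B'=B$ and apply Lemma~\ref{lem:speed}(a).

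For $t>1$, put $r_s=|\xi_s|$, $n_s=\xi_s/r_s$ and $\tau=1\wedge\inf\{s:r_s\in\{0,1\}\}$. Take $\mathrm dB'=(I-2n_sn_s^\top)\dd B$ before $\tau$ and $\mathrm dB'=\mathrm dB$ afterwards. Before $\tau$,
\[
\mathrm d\xi_s=-\bar H_s\xi_s\dd s+2\sqrt2\,n_s\dd W_s,\qquad \bar H_s=\int_0^1H(X_s+\theta\xi_s)\dd\theta,
\]
where $W$ is a real Brownian motion. The noise is radial. Along rays, $|\xi|$ is linear and $\xi/|\xi|$ is constant, so It\^o's formula gives
\[
\mathrm dr_s=-(n_s\cdot\bar H_sn_s)\,r_s\dd s+2\sqrt2\dd W_s,\qquad \dot n_s=-\bar H_sn_s+(n_s\cdot\bar H_sn_s)\,n_s .
\]
Thus $n_s=v_s/|v_s|$, where $\dot v_s=-\bar H_sv_s$ and $v_0=\pm e_i$. As $\tau\le1$ and $r_\tau\le1$, Lemma~\ref{lem:speed}(a) gives $\|\xi_\tau\|_{(i)}\le e^{4\Lambda}$. If $r_\tau=0$, the two processes stay equal. Otherwise we apply Lemma~\ref{lem:speed}(b) from time $\tau$. Hence
\[
\E\|\xi_t\|_1\le C(1+t)^k\,\PP(r_\tau>0).
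\]

Let $f(r)=e^\Lambda(1-e^{-\Lambda r})$. This function is increasing, $f(1)\ge1$, and $4f''+\Lambda f'\le-1$ on $[0,1]$. On the event $r_\tau>0$, either $r_\tau=1$ or $\tau=1$. Optional stopping therefore gives
\[
\PP(r_\tau>0)\le\E[f(r_\tau)+\tau]\le f(u)\le\Lambda e^\Lambda u .
\]
By \eqref{eq:diff}, $|\partial_ig_t|\le C(1+t)^k$. Finally, $\nabla\log(\rho_t/\pi)=e^{-t}\nabla g_t$.
\end{proof}

Now assume \textbf{(A3)}. Write $-H=D+N$, where $D$ is diagonal and $N$ is the off-diagonal part, whose entries are nonnegative. With $E_{s,r}=\exp\int_r^sD(X_u)\dd u$, the solution of \eqref{eq:J} is
\begin{equation}\label{eq:dyson}
J_t=\sum_{m\ge0}\int_{0<s_1<\dots<s_m<t}E_{t,s_m}N(X_{s_m})\cdots E_{s_2,s_1}N(X_{s_1})E_{s_1,0}\dd s_1\cdots\mathrm ds_m .
\end{equation}
So the entries of $J_t$ are nonnegative, and they are nondecreasing in the entries of $D$ and $N$. The term $m=0$ and Lemma~\ref{lem:speed}(a) show that, along every path,
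\begin{equation}\label{eq:F}
e^{-\Lambda t}\le F[X]:=\one^\top J_t[X]e_i\le e^{\Lambda t}.
\end{equation}
Recall that $\varphi_i(t,x)=\E_xF[X]$ for the Langevin diffusion.

\begin{proposition}\label{prop:harnack}
Under \textbf{(A1)} and \textbf{(A3)}, $\|\nabla\log\varphi_i(t,x)\|_1\le C(1+t)^{k+1}$ for all $t,x,i$.
\end{proposition}
\begin{proof}
We prove the two bounds
\begin{equation}\label{eq:two}
|\partial_j\log\varphi_i|\le Ce^{7\Lambda t-\dist(i,j)}\quad(t\ge0),\qquad|\partial_j\log\varphi_i|\le Ct\quad(t\ge1).
\end{equation}
The proposition then follows from \eqref{eq:sum}, using only the first bound when $t\le1$.

\emph{First bound.} The second derivative $Z_s=\partial_{x_i}\partial_{x_j}X_s$ of the Langevin flow solves
\[
\dot Z_s=-H(X_s)Z_s-\nabla^3V_*(X_s)[J_se_i,J_se_j],\qquad Z_0=0.
\]
The derivative $\partial_{lmn}V_*$ vanishes unless $l,m,n$ are pairwise within distance one. By the triangle inequality for $\dist$,
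\[
\|\nabla^3V_*[v,v']\|_1\le C\sum_{\dist(m,n)\le1}|v_m||v'_n|\le Ce^{-\dist(i,j)}\|v\|_{(i)}\|v'\|_{(j)} .
\]
Lemma~\ref{lem:speed}(a) and Duhamel's formula give $\|Z_t\|_1\le Ce^{6\Lambda t-\dist(i,j)}$. Since $\partial_j\varphi_i=\E_x[\one\cdot Z_t]$ and $\varphi_i\ge e^{-\Lambda t}$, the first bound follows.

\emph{Second bound.} Let $t\ge1$ and $0<|u|\le1$. Shift the Langevin path to $X^u_s=X_s+u(1-s)_+e_j$. Then
\[
\mathrm dX_s^u=-\nabla V_*(X^u_s)\dd s+\sqrt2\,(\mathrm dB_s+\theta_s\dd s),\qquad
\sqrt2\,\theta_s=\nabla V_*(X_s^u)-\nabla V_*(X_s)-ue_j1_{s<1}.
\]
We have $|\theta_s|\le C|u|1_{s<1}$. By Girsanov's theorem,
\begin{equation}\label{eq:girsanov}
\varphi_i(t,x+ue_j)=\E_x\Big[F[X^u]\exp\Big(-\int_0^1\theta_s\cdot\mathrm dB_s-\frac12\int_0^1|\theta_s|^2\dd s\Big)\Big].
\end{equation}

We first compare $F[X^u]$ with $F[X]$. Let $F_\lambda$ be defined like $F[X]$, with $N$ replaced by $e^\lambda N$. By \eqref{eq:dyson}, $F_\lambda=\sum_mb_me^{m\lambda}$ with $b_m\ge0$, so $\log F_\lambda$ is convex in $\lambda$. Also $F_0\ge e^{-\Lambda t}$ and $F_1\le e^{3\Lambda t}$. For $\eta=L|u|$, this gives
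\[
\log F_0-\log F_{-\eta}\le\eta\,(\log F_1-\log F_0)\le4\Lambda t\eta .
\]
By \textbf{(A3)} and \textbf{(A1)}, we have $N(X_s^u)\ge e^{-\eta}N(X_s)$ and $D(X^u_s)\ge D(X_s)-\eta I$ entrywise. Therefore
\[
F[X^u]\ge e^{-\eta t}F_{-\eta}\ge e^{-C|u|t}F[X].
\]

Let $\hat\E$ be the expectation under the density $F[X]/\varphi_i(t,x)$, which is at most $e^{2\Lambda t}$ by \eqref{eq:F}. Jensen's inequality and the bound on $\theta$ give
\[
\hat\E\int_0^1\theta_s\cdot\mathrm dB_s\le|u|\log\hat\E\exp\Big(\frac1{|u|}\int_0^1\theta_s\cdot\mathrm dB_s\Big)\le|u|\,(2\Lambda t+C).
\]
Insert the bound on $F[X^u]$ in \eqref{eq:girsanov} and apply Jensen's inequality under $\hat\E$ once more. We obtain
\[
\log\varphi_i(t,x+ue_j)-\log\varphi_i(t,x)\ge-C|u|t .
\]
This holds for both signs of $u$, which proves the second bound in \eqref{eq:two}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:score}(b) and (c)]
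Along the optimal diffusion, set
\[
y(s)=\E^*\sum_l(J_s)_{li}\,\varphi_l(t-s,X_s),\qquad0\le s\le t .
\]
Then $y(0)=\varphi_i(t,x)$ and $y(t)=\E^*F[X]$. By It\^o's formula, \eqref{eq:J} and \eqref{eq:phi}, only the control contributes to the derivative:
\[
y'(s)=\E^*\sum_l(J_s)_{li}\;a_s\cdot\nabla\varphi_l(t-s,X_s).
\]
Part (a) bounds $\|a_s\|_\infty$, and Proposition~\ref{prop:harnack} bounds $\|\nabla\varphi_l\|_1/\varphi_l$. Since the entries of $J_s$ are nonnegative,
\[
|y'(s)|\le C(1+t-s)^{2k+1}e^{-(t-s)}\,y(s).
\]
The integral of this coefficient over $[0,t]$ is bounded uniformly in $t$. Hence $\E^*F[X]\asymp\varphi_i(t,x)$. By \eqref{eq:gradrep} and the nonnegativity of $J_t$, assumption \textbf{(A2)} gives $|\partial_ig_t(x)|\le L\,\E^*F[X]$, and \textbf{(A4)} gives $\partial_ig_t(x)\ge L^{-1}\E^*F[X]$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:anneal} and Corollary~\ref{cor:power}}
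Gradient bounds are usually turned into entropy bounds by a log-Sobolev inequality, whose constant diverges with $d$ at a critical point. We use the following lemma instead. It is an exponential analogue of the covariance comparison of \citet{newman80}.

\begin{lemma}\label{lem:compare}
Suppose \textbf{(A1)} and \textbf{(A3)} hold, and let $f,G$ be Lipschitz $C^1$ functions.
\begin{enumerate}
\item[(a)] If $|\partial_if|\le\partial_iG$ for all $i$, then $\Psi(f)+\Psi(-f)\le\Psi(G)+\Psi(-G)$.
\item[(b)] If $\partial_if\ge\partial_iG\ge0$ for all $i$, then $\Psi(f)\ge\Psi(G)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The sign condition in \textbf{(A3)} gives $\pi(x)\pi(y)\le\pi(x\vee y)\pi(x\wedge y)$. In (a), both $G+f$ and $G-f$ are nondecreasing, so
\begin{align*}
2f(x)-2f(y)&=\big[(G+f)(x)-(G+f)(y)\big]+\big[(G-f)(y)-(G-f)(x)\big]\\
&\le2G(x\vee y)-2G(x\wedge y).
\end{align*}
Apply \eqref{eq:4f} to $e^f\pi$, $e^{-f}\pi$, $e^G\pi$, $e^{-G}\pi$ and take logarithms.

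In (b), both $G$ and $f-G$ are nondecreasing. Applying \eqref{eq:4f} to $e^G\pi$, $e^{f-G}\pi$, $e^f\pi$, $\pi$ gives $\Psi(f)\ge\Psi(G)+\Psi(f-G)\ge\Psi(G)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:anneal}]
Since $V_*$ is even, $P_tM$ is odd. So it has mean zero, and $K_t$ is even. Now \eqref{eq:main1} follows from Theorem~\ref{thm:score} and Lemma~\ref{lem:compare}, with $f=s\log(\rho_t/\pi)$ and $G=C_*^{\pm1}se^{-t}P_tM$.

Jensen's inequality for $P_t$ gives $K_t\le K$. The change of variables $x\mapsto x+z\one$ gives
\[
e^{K(z)}=e^{dz^2/2}\big\langle e^{U-U(\cdot+z\one)}\big\rangle_\pi\le e^{dz^2/2+Ldz}.
\]

For the remaining inequality we use the forward--backward decomposition of \citet{lz}. Let $X$ be the stationary Langevin diffusion, and put
\[
W=M(X_t)-M(X_0)-\int_0^t\cL M(X_s)\dd s=\sqrt2\,\one\cdot B_t .
\]
Let $\hat W$ be the same functional of the time-reversed path. By reversibility, both have law $\mathcal N(0,2td)$. Moreover $M(X_0)-M(X_t)=(\hat W-W)/2$. Conditional Jensen and Cauchy--Schwarz give
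\[
\langle e^{z(M-P_tM)}\rangle_\pi\le\E\,e^{z(\hat W-W)/2}\le e^{d\,t\,z^2}.
\]
Applying Cauchy--Schwarz to $e^{zM/2}=e^{zP_tM/2}e^{z(M-P_tM)/2}$ yields $2K(z/2)\le K_t(z)+d\,t\,z^2$.
\end{proof}

The function $K_t$ is even and convex, hence nondecreasing on $[0,\infty)$. Theorem~\ref{thm:anneal} therefore gives
\begin{equation}\label{eq:use}
\psi_t(s)\le2K(C_*se^{-t}),\qquad\psi_t(1)\ge2K(z/2)-d\,t\,z^2\quad\text{for }0\le z\le e^{-t}/C_* .
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:power}]
(a) For $s\le1$ we have $s^2\Phi(z)\le\Phi(sz)\le s^\gamma\Phi(z)$. By the last inequality in \eqref{eq:main2}, the bound $K\le C\Phi$ extends to $[0,qC_*]$. So \eqref{eq:use} gives
\[
\psi_t(s)\le Cs^\gamma\,\Phi(e^{-t}),\qquad0\le s\le q .
\]
Together with \eqref{eq:sandwich}, this proves the upper bounds.

Take $z=\varepsilon e^{-t}$, where $\varepsilon\le1/C_*$ is so small that $t\,z^{2-\gamma}\le1/(4A)$ for all $t\ge0$. For $t\le\chi/(4A)$,
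\[
d\,t\,z^2=t\max\{z^{2-\gamma},1/\chi\}\,\Phi(z)\le\frac{\Phi(z)}{4A},\qquad 2K(z/2)\ge\frac{\Phi(z)}{2A}.
\]
Hence $\kl{\pi}{\rho_t}=\psi_t(1)\ge c\,\Phi(e^{-t})$. By \eqref{eq:sandwich}, $\kl{\rho_t}{\pi}\ge(cs-Cs^\gamma)\Phi(e^{-t})$. Since $\gamma>1$, a small fixed $s$ gives the remaining lower bounds.

(b) Use \eqref{eq:sandwich} and \eqref{eq:use} with $q=2$, $z=e^{-t}/C_*$ and $s=e^{-\varepsilon t}$. Divide by $d$ and let $d\to\infty$. The upper bound is $2p(2C_*e^{-t})=e^{-\gamma t+o(t)}$. The lower bound is
\[
s\big(2p(z/2)-tz^2\big)-2p(C_*se^{-t})=e^{-(\gamma+\varepsilon)t+o(t)}-e^{-(\gamma+\gamma\varepsilon)t+o(t)},
\]
where we used $\gamma<2$. The first term dominates because $\gamma>1$, and $\varepsilon>0$ is arbitrary.
\end{proof}

\section{Gaussian mixtures with critical rates}\label{sec:ising}
Let $\mathcal G$ be a finite subgraph of $\Z^k$, or the torus $(\Z/n\Z)^k$ with $n\ge3$, and let $d$ be its number of edges. Draw spins $\sigma_v=\pm1$ from the Ising model, whose weights are proportional to $\exp(\beta\sum_{\{v,v'\}\in\mathcal G}\sigma_v\sigma_{v'})$ with $\beta>0$. For each edge $e=\{v,v'\}$, set
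\[
x_e=\sqrt\beta\,(\sigma_v+\sigma_{v'})+\zeta_e ,
\]
where the $\zeta_e$ are independent standard Gaussians. We call the law $\pi$ of $x\in\R^d$ the \emph{Ising mixture}. It is a Hubbard--Stratonovich transform of the Ising model. Expanding the Gaussian density cancels the spin interaction, and summing over $\sigma$ gives
\[
V_*(x)=\frac12|x|^2+U(x),\qquad U(x)=-\sum_v\log\cosh\Big(\sqrt\beta\sum_{e\ni v}x_e\Big).
\]
On the planar torus, the critical value is $\beta_c=\frac12\log(1+\sqrt2)$. There $H(0)\one=(1-8\beta_c)\one$ with $8\beta_c>1$, so the even density $\pi$ has at least two modes.

We start from $\rho_0=\mathcal N(b\one,I)$ with $b=1+2\sqrt\beta$, and check the assumptions. Let $\dist$ be the $\ell^1$ distance between midpoints of edges, so that \textbf{(A1)} holds. For distinct edges, $\partial_{ee'}V_*$ vanishes unless they share a vertex $v$, in which case it equals $-\beta\operatorname{sech}^2(\sqrt\beta\sum_{e''\ni v}x_{e''})$. Since $|(\operatorname{sech}^2)'|\le2\operatorname{sech}^2$, this gives \textbf{(A3)}. Finally, $h_0=U+bM$ up to a constant, so $1\le\partial_eh_0\le1+4\sqrt\beta$. Thus \textbf{(A1)}--\textbf{(A4)} hold with $L$ depending only on $\beta$ and $k$.

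\begin{theorem}\label{thm:ising}
For these targets and initializations, the following hold with constants independent of $d$.
\begin{enumerate}
\item[(a)] For every $\mathcal G$ and $\beta$, with $\kappa_2$ as in \eqref{eq:dep}, we have $\kl{\rho_t}{\pi}\le C\kappa_2e^{-2t}$ for all $t\ge0$. Also $\kl{\rho_t}{\pi}\ge c\kappa_2e^{-2t}$ whenever $\frac12\log\kappa_2\le t\le c\kappa_2/d$.
\item[(b)] On the planar torus at $\beta_c$, with $\gamma=16/15$,
\begin{equation}\label{eq:profile}
\kl{\rho_t}{\pi}\asymp\min\big\{d\,e^{-\gamma t},\ d^{2/\gamma}e^{-2t}\big\},\qquad0\le t\le c\,d^{2/\gamma-1}.
\end{equation}
In particular, the first time at which $\kl{\rho_t}{\pi}\le1$ is $\gamma^{-1}\log d+O(1)$.
\item[(c)] There is a fixed $\beta$ such that, for every $\gamma\in(1,2)$, the estimate \eqref{eq:profile} holds along a sequence of subgraphs of $\Z^2$ with $d\to\infty$. Here the constants depend on $\gamma$.
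\item[(d)] Let $m(u)$ be the magnetization of the Ising model on $\Z^k$ in the field $u>0$. Suppose $m(u)=u^{1/\delta+o(1)}$ as $u\downarrow0$, with $1<\delta<\infty$. Then on the tori $(\Z/n\Z)^k$, the lower and upper limits of $\frac1d\kl{\rho_t}{\pi}$ as $n\to\infty$ are both $e^{-(1+1/\delta)t+o(t)}$. At the critical point with $k\ge4$, the rate is $4/3$.
\end{enumerate}
\end{theorem}

Part (a) shows that the leading term of \eqref{eq:dep} bounds the WFR flow at all times and all temperatures, up to a constant. Part (b) shows that this term can be much too large before the mixing time. Part (c) shows that no estimate $\kl{\rho_t}{\pi}\le C(L,k)\,d\,e^{-\gamma t}$ with $\gamma>1$ holds under our assumptions, whereas \eqref{eq:main1} and \eqref{eq:main2} give one with $\gamma=1$.

\begin{proof}
By construction,
\begin{equation}\label{eq:Kising}
K(z)=\frac{dz^2}{2}+\log\E\exp\Big(z\sqrt\beta\sum_v\deg(v)\sigma_v\Big).
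\end{equation}
The facts about the Ising model that we use are listed in Appendix~\ref{app:ising}.

(a) Put $\Sigma=\Var_\pi(M)$. Applying Lemma~\ref{lem:compare} to $sh_0$ and letting $s\to0$ gives $L^{-2}\Sigma\le\kappa_2\le L^2\Sigma$. The GHS inequality gives $K(z)\le\Sigma z^2/2$. So $\psi_t(s)\le C_*^2s^2\Sigma e^{-2t}$ by \eqref{eq:use}, and the upper bound follows from \eqref{eq:sandwich}.

By symmetry, $K(z)\ge\log(1+\Sigma z^2/2)\ge\Sigma z^2/4$ when $\Sigma z^2\le1$. Take $z=e^{-t}/C_*$, which satisfies this condition for $t\ge\frac12\log\kappa_2$ because $C_*\ge L$. If also $t\le\Sigma/(16d)$, then \eqref{eq:use} gives $\psi_t(1)\ge\Sigma z^2/16$. Now use \eqref{eq:sandwich} with a small fixed $s$.

(b) and (c) Lemma~\ref{lem:static} in the appendix gives $K(z)\asymp d\min\{z^\gamma,d^{2/\gamma-1}z^2\}$ on $[0,1]$. Apply Corollary~\ref{cor:power}(a).

(d) The finite-volume pressure converges, and the derivative of its limit in a positive field is $m$ \citep[Chapter~3]{fv}. Since $d=kn^k$, \eqref{eq:Kising} gives
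\[
\frac{K(z)}{d}\longrightarrow\frac{z^2}{2}+\frac1k\int_0^{2k\sqrt\beta z}m(u)\dd u=z^{1+1/\delta+o(1)}.
\]
Apply Corollary~\ref{cor:power}(b). For $k\ge4$, \citet{af} proved that $m(u)=u^{1/3+o(1)}$ at the critical point.
\end{proof}

\section{Conclusion}
For local ferromagnetic targets, the relative score of the WFR flow is comparable to the FR factor $e^{-t}$ times the Langevin response, uniformly in the dimension. The relative Fisher information keeps the potential-independent rate $2$. The KL divergence does not: at a critical point, its rate up to mixing is set by the magnetization exponent.

Several questions remain. Our lower bounds need a monotone initialization, and we do not know the rate from a symmetric one. For interactions of mixed sign we have only Theorem~\ref{thm:score}(a). Finally, our results concern the exact flow and do not address the cost of approximating it with particles.

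\appendix
\section{Remaining proofs}
\subsection{Well-posedness}
\begin{proposition}\label{prop:wp}
Under \textbf{(A1)} and \textbf{(A2)}, equation \eqref{eq:g} has a unique global classical solution whose spatial derivatives of each positive order are bounded on bounded time intervals. The associated densities solve \eqref{eq:wfr}.
\end{proposition}
\begin{proof}
In this proof only, constants may depend on $d$, on higher derivatives of the data, and on a time horizon. All derivatives of the Langevin flow $x\mapsto X_s$ have deterministic bounds. So $\nabla P_tg_0$ is bounded in $C_b^m$ for every $m$. Differentiating the formula
\[
\nabla P_sf(x)=\frac1{\sqrt2\,s}\E_x\Big[f(X_s)\int_0^sJ_r^\top\dd B_r\Big]
\]
of \citet{el} gives $\|\nabla P_sf\|_{C_b^m}\le C_ms^{-1/2}\|f\|_{C_b^m}$. The contraction principle therefore solves
\[
w_t=\nabla P_tg_0+\int_0^te^{-s}\,\nabla P_{t-s}|w_s|^2\dd s
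\]
in $C_b^m$ for a short time, and the solution continues while its norm stays bounded. For $m\ge4$, the function $g_t=P_tg_0+\int_0^te^{-s}P_{t-s}|w_s|^2\dd s$ is a classical solution with $\nabla g=w$.

On the interval of existence, \eqref{eq:gradrep} gives $|w_t|\le e^{\Lambda t}\sup|\nabla g_0|$. For $m\ge1$ we have $\||w|^2\|_{C_b^m}\le C_m\|w\|_{C_b^{m-1}}\|w\|_{C_b^m}$. Induction on $m$ and Gr\"onwall's lemma for the kernel $(t-s)^{-1/2}$ then bound all these norms on bounded intervals. Hence the solution is global.

The difference of two solutions $g,\tilde g$ has zero initial value and bounded gradient, and it solves the linear equation with generator $\cL+e^{-t}(\nabla g+\nabla\tilde g)\cdot\nabla$. It vanishes by It\^o's formula.

Finally, $f_t=\exp(e^{-t}g_t)$ solves $\partial_tf_t=\cL f_t-f_t\log f_t$. The Gaussian tails of $\pi$ justify $\langle\cL f_t\rangle_\pi=0$ and differentiation under the integral. Differentiating $\rho_t=f_t\pi/\langle f_t\rangle_\pi$ gives \eqref{eq:wfr}.
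\end{proof}

\subsection{Equilibrium estimates}\label{app:ising}
Let $S$ be the sum of the spins. Write $\E_r^{\mathrm{free}}$ and $\E_r^+$ for the zero-field Ising model on an $r\times r$ box with free and plus boundary conditions. We use four published facts.
\begin{enumerate}
\item[(I1)] \emph{Griffiths' inequalities} \citep[Chapter~3]{fv}. With nonnegative couplings and fields, the expectation of a product of spins is nonnegative, and is nondecreasing in each coupling and each field.
\item[(I2)] \emph{GHS inequality} \citep{ghs}. In the same setting, including plus boundary conditions, the derivative of $u\mapsto\log\E\exp(u\sum_vb_v\sigma_v)$ is concave on $[0,\infty)$ whenever all $b_v\ge0$.
\item[(I3)] At $\beta_c$,
\[
\E_r^+S\le Cr^{15/8},\qquad\E_r^+S^2\le Cr^{15/4},\qquad\E_r^{\mathrm{free}}S^2\ge cr^{15/4}.
\]
The upper bounds are in \citet[Proposition~2.1 and Theorem~1.3]{cgn}. The lower bound follows from (I1) and \citet[Theorem~1.1]{chi}, by which free two-point functions are of order $r^{-1/4}$ for points at macroscopic distance from each other and from the boundary.
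\item[(I4)] For $\beta$ large enough, $\E_r^{\mathrm{free}}S^2\ge cr^4$, by Peierls' argument \citep{griffiths}.
\end{enumerate}
In the critical case, the next lemma is a finite-volume version of arguments of \citet{cgn} and \citet{newman79}.

\begin{lemma}\label{lem:static}
The estimate $K(z)\asymp d\min\{z^\gamma,d^{2/\gamma-1}z^2\}$ for $0\le z\le1$ holds on the planar torus at $\beta_c$ with $\gamma=16/15$. For $\beta$ as in (I4) and any $\gamma\in(1,2)$, it holds along a sequence of subgraphs of $\Z^2$ with $d\to\infty$, with constants depending on $\gamma$.
\end{lemma}
\begin{proof}
\emph{The critical torus.} Here $d=2n^2$ and $K(z)=dz^2/2+\mathcal K(4\sqrt{\beta_c}\,z)$, where $\mathcal K(u)=\log\E e^{uS}$. It suffices to show that
\begin{equation}\label{eq:static}
\mathcal K(u)\asymp\min\{n^2u^{16/15},\ n^{15/4}u^2\},\qquad0<u\le4 .
\end{equation}

Take a box of side $r\le n-1$, and set all spins outside it to $+1$. By translation invariance, (I1), (I2) and (I3),
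\[
n^{-2}\mathcal K'(u)\le r^{-2}\big(\E_r^+S+u\,\E_r^+S^2\big)\le C\big(r^{-1/8}+ur^{7/4}\big).
\]
If $u\ge(n-1)^{-15/8}$, the choice $r=\lceil u^{-8/15}\rceil$ gives $\mathcal K'(u)\le Cn^2u^{1/15}$.

Fewer than $2n$ spins lie outside a box of side $n-1$. So (I1) gives $\E S^2\le2\E_{n-1}^+S^2+8n^2\le Cn^{15/4}$ on the torus. By (I2), $\mathcal K'(u)\le Cn^{15/4}u$ for all $u\ge0$. This is at most $Cn^2u^{1/15}$ when $u\le(n-1)^{-15/8}$. Both bounds on $\mathcal K'$ thus hold on $(0,4]$, and integrating gives the upper bound in \eqref{eq:static}.

For the lower bound, delete edges to leave $\lfloor n/r\rfloor^2$ disjoint free boxes of side $r\le n$. The expectation $\E e^{uS}$ is a nonnegative combination of spin correlations, so by (I1) it can only decrease. By symmetry and (I3),
\[
\mathcal K(u)\ge\lfloor n/r\rfloor^2\log\E_r^{\mathrm{free}}\cosh(uS)\ge\lfloor n/r\rfloor^2\log\big(1+cu^2r^{15/4}\big).
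\]
The choice $r=\min\{n,\lceil u^{-8/15}\rceil\}$ completes the proof of \eqref{eq:static}.

\emph{Arbitrary exponents.} For an integer $m\ge1$, let $\mathcal G$ be the disjoint union of $\lceil4^{\gamma(m-j)}\rceil$ boxes of side $2^j$, for $j=1,\dots,m$. Since $\gamma>1$, we have $d\asymp4^{\gamma m}$.

In a box of side $2^j$, the variable $\sum_v\deg(v)\sigma_v$ is symmetric and bounded by $4^{j+1}$. By (I1) and (I4), its variance is at least $c\,16^j$. So the contribution of this box to \eqref{eq:Kising} lies between $c\min\{(4^jz)^2,1\}$ and $C\min\{(4^jz)^2,4^jz\}$. The boxes are independent, and therefore
\[
c\,d\sum_{j=1}^m4^{-\gamma j}\min\{(4^jz)^2,1\}\le K(z)-\frac{dz^2}{2}\le C\,d\sum_{j=1}^m4^{-\gamma j}\min\{(4^jz)^2,4^jz\}.
\]
As $1<\gamma<2$, the terms of both sums grow geometrically while $4^jz\le1$ and decay geometrically afterwards. Both sums are thus of order $\min\{z^\gamma,4^{(2-\gamma)m}z^2\}$. Finally, $4^{(2-\gamma)m}\asymp d^{2/\gamma-1}$.
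\end{proof}

\end{document}
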